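# The Energy Cost of Forgetting the Source in Bridge Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what it costs a diffusion sampler to reproduce a source–target pairing when its drift sees only the current state. In every dimension $d\ge2$ we construct one interpolant, independent of the coupling, whose Markov projection reproduces every Borel coupling to error $\delta$ per coordinate. Only a displacement second moment $M_2$ is assumed. At noise level $\varepsilon\ge\delta^2$, the relative entropy of the sampler to Brownian motion is $O(M_2/\varepsilon+d\varepsilon/\delta^2)$. A matching worst-case lower bound holds for all current-state drifts, whereas a source-conditioned drift pays only logarithmically for accuracy. In the zero-noise limit, forgetting the source is free to leading order for every coupling exactly when $\varepsilon/\delta\to0$.

For an individual bounded coupling, the cost per coordinate is the $d$th root of an approximate nonnegative rank, up to a logarithm. This gives the sharp order $\delta^{-d_0/d}\log(1/\delta)$ for inpainting with $d_0$ observed coordinates. It also gives arbitrarily large costs for couplings with one bit of mutual information. A Gaussian version of the interpolant yields a joint-law guarantee for current-state Euler sampling with a learned drift and polynomially many steps.

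## 1. Introduction

Bridge samplers are trained on pairs, such as a corrupted image and its clean original (G.-H. Liu et al., 2023). Regression on the current state gives the correct marginals, but it need not give the correct pairs. If $X_1=-X_0$, all straight routes meet at the origin, and the state there does not reveal where a particle started.

For Brownian bridges, De Bortoli et al. (2023) show under regularity assumptions that the pairing survives only for Schrödinger bridges. Han (2026) identifies the discarded source information for arbitrary couplings and characterizes when it vanishes. Both papers recover the pairing by giving the source to the drift.

We ask whether that extra input is necessary, and how much it saves. We allow every Borel drift and measure cost by relative entropy to Brownian motion, the objective of the Schrödinger problem.

In dimension at least two, the input is not necessary. After a change of interpolant that does not depend on the data, ordinary current-state regression retains every pairing to any prescribed accuracy. The cost of accuracy rises from logarithmic to polynomial, and we prove that no choice of drift avoids this.

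The dimension enters the worst-case cost only linearly. At small noise, the extra cost is negligible down to accuracy $\varepsilon$, well below the noise scale $\sqrt\varepsilon$. For a fixed bounded coupling, the relevant quantity is the number of product measures needed to approximate it.

| Couplings | Drift input $(t,x,x_0)$ | Drift input $(t,x)$ |
|---|---|---|
| Worst case with $M_2\le M$ (Theorem 3.1) | at most $\frac M{4\varepsilon}+\frac d2\log\frac{2\varepsilon}{\delta^2}$ | order $\frac M\varepsilon+\frac{d\varepsilon}{\delta^2}$, up to an additive $d$ |
| Fixed law, $\varepsilon,\delta\to0$ (Theorem 4.1) | $\frac{M_2+o(1)}{4\varepsilon}$ if $\varepsilon\log\frac1\delta\to0$ | $\frac{M_2+o(1)}{4\varepsilon}$ for all laws iff $\varepsilon/\delta\to0$ |
| Inpainting (Corollary 5.2) | $O(\log\frac1\delta)$ | order $\delta^{-d_0/d}\log\frac1\delta$ |
| One bit of dependence (Corollary 5.3) | $O(d)$, with no error | arbitrarily large |

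*Table 1. Energy needed to reproduce the pairing. The last two rows are at fixed noise level.*

### 1.1 Related work

Markov projection is due to Gyöngy (1986) and, in the generality used here, to Brunick and Shreve (2013). Nonlinear interpolants belong to the framework of Albergo et al. (2025). Source conditioning appears in De Bortoli et al. (2023) and Zhou et al. (2024). We take from Han (2026) the displacement-only setting, the drift-error contract, and one entropy lemma.

It is known that routes which never meet preserve a pairing. X. Liu et al. (2023) and Zhang (2026) observe this for noiseless bridges. Li et al. (2026) use target-separated routes for edits of graphs. Our task is to route every coupling under nondegenerate noise at optimal cost.

The closest antecedent of the rank theorem is Owen et al. (2019). They show that $r-1$ hidden states suffice to approximate a stochastic matrix of nonnegative rank $r$ by a master equation. Their rates are unrestricted, so geometry and control energy do not enter. Our converse uses the soft-covering argument of Wyner (1975), in the form presented by Cuff (2013).

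The use of quantization by a controller without memory goes back to Witsenhausen (1968). We also use bit interleaving (Morton, 1966) and a variant of the taboo diffusion (Knight, 1969).

## 2. Setting and sampling energy

Let $d\ge2$ and $\varepsilon>0$. Let $(X_0,X_1)\sim\pi$ be a Borel coupling on $\mathbb R^d\times\mathbb R^d$ with source law $\rho_0$. Put $U=X_1-X_0$ and assume $M_2=\mathbb E\|U\|^2<\infty$. Neither endpoint need be integrable. Constants $c,C>0$ are absolute unless subscripts show their dependence.

A *sampler* is a process on a filtered probability space with

$$
Y_t=Y_0+\int_0^t\beta_s\,ds+\sqrt{2\varepsilon}\,W_t,\qquad Y_0\sim\rho_0,\qquad
\mathcal K(Y):=\frac1{4\varepsilon}\mathbb E\int_0^1\|\beta_t\|^2dt<\infty .
$$

It is *current-state* if $\beta_t=b_t(Y_t)$ and *source-conditioned* if $\beta_t=b_t(Y_t,Y_0)$, for some Borel $b$. In both cases the *energy* $\mathcal K$ is the relative entropy of the path law to $Y_0+\sqrt{2\varepsilon}\,W$.

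The pairing error is

$$
\operatorname{err}(Y)=d^{-1/2}\,\mathcal W_2\big(\mathcal L(Y_0,Y_1),\pi\big),
$$

where the Wasserstein distance is the usual infimum over couplings and needs no moments. Write $K_{\rm cs}(\pi;\varepsilon,\delta)$ and $K_{\rm sc}(\pi;\varepsilon,\delta)$ for the infimal energies of the two kinds of sampler subject to $\operatorname{err}\le\delta$.

An *interpolant* is a sampler $\mathcal X$ with $\mathcal X_0=X_0$ whose drift $D_t$ may use the whole pair. Its *Markov projection* is the current-state sampler with regression drift

$$
b_t(x)=\mathbb E[D_t\mid\mathcal X_t=x].\tag{1}
$$

Our interpolants end within distance $\delta\sqrt d$ of $X_1$. This plays the role of early stopping.

Two elementary bounds serve as benchmarks. For $\delta^2\le2\varepsilon$,

$$
K_{\rm sc}(\pi;\varepsilon,\delta)\le\frac{M_2}{4\varepsilon}+\frac d2\log\frac{2\varepsilon}{\delta^2}.\tag{2}
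$$

Every sampler with $\operatorname{err}\le\delta$ satisfies

$$
\sqrt{4\varepsilon\mathcal K}\ge\sqrt{M_2}-\sqrt{2d}\,(\delta+\sqrt\varepsilon).\tag{3}
$$

Appendix A proves both and states the standard results that we use.

## 3. Pairing guarantees under a displacement second moment

**Theorem 3.1 (A universal interpolant and the worst-case cost).** *Let $0<\delta^2\le\varepsilon$. There is a rule, depending only on $d,\varepsilon,\delta$, that assigns a random path to each endpoint pair and has the following property. For every Borel coupling with $M_2<\infty$, the Markov projection $Y$ of the resulting interpolant satisfies*

$$
\operatorname{err}(Y)\le\delta,\qquad
\mathcal K(Y)\le C\left(\frac{M_2}\varepsilon+\frac{d\varepsilon}{\delta^2}\right).\tag{4}
$$

*Moreover, for every $M\ge0$,*

$$
c\left(\frac M\varepsilon+\frac{d\varepsilon}{\delta^2}\right)
\le d+\sup_{\pi:\,M_2\le M}K_{\rm cs}(\pi;\varepsilon,\delta)
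\le C\left(\frac M\varepsilon+\frac{d\varepsilon}{\delta^2}\right).\tag{5}
$$

The lower bound already holds for translations of wide Gaussian sources. The restriction $d\ge2$ reflects an order obstruction. On the line, continuous strong Markov processes have totally positive kernels (Karlin and McGregor, 1959), so they cannot reverse order.

### 3.1 Interleaved addresses and the proof

Round the endpoints to grid cells $x$ and $y$. The interpolant confines the particle to a small moving box determined by $(x,y)$. Boxes with different $x$ never meet during the first half of the route. Boxes with different $y$ never meet during the second half.

The projection has continuous paths and the same marginals, so it cannot pass between separated boxes. It carries $x$ to the middle time, where the position reveals both cells. It then carries $y$ to the end.

The difficulty is the cost. Confinement to width $w$ costs about $\varepsilon/w^2$ per unit time, and storing both addresses requires boxes much thinner than a cell. Thin boxes must therefore exist only briefly, which prevents them from travelling far. In each coordinate we pass through the binary words

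$$
x_1x_2\cdots x_m\;\to\;x_1y_1x_2\cdots x_m\;\to\;\cdots\;\to\;x_1y_1\cdots x_my_m\;\to\;\cdots\;\to\;y_1y_2\cdots y_m .
$$

In cell units, the $j$th insertion moves a box by about $2^m4^{-j}$ at width $2^{-j}$. Giving it time $8^{-j}$ makes both the transport and confinement costs geometric series. A second coordinate lets boxes pass one another, and separate lanes handle different displacement sizes. Working on blocks of two or three coordinates makes the constants independent of $d$. Appendices B–D give the details.

The lower bound follows from an inequality for all current-state samplers.

**Proposition 3.2 (Information requires energy).** *Let $Y$ be a current-state sampler with $\mathbb E\|Y_0\|^2\le d\sigma^2$, where $\sigma>0$. Put $R=\big(\tfrac1{13}e^{I(Y_0;Y_1)/d}-1\big)_+$. Then*

$$
d+\mathcal K(Y)\ge\frac{dR}2\log\left(1+\frac{32\varepsilon R}{\sigma^2}\right).\tag{6}
$$

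Thus energy is exponential in the information retained per coordinate. To prove this, we divide time into intervals of energy at most $d$. Noise blurs the state on each interval, and all source information must pass through that state. An interval must therefore be short unless the law has spread out, and spreading takes many intervals (Appendix E).

## 4. The zero-noise threshold

By (3), no sampler can improve asymptotically on the straight-line cost $M_2/(4\varepsilon)$. A current-state sampler can attain it with the exact constant.

**Theorem 4.1 (When forgetting is free).** *Fix $d\ge2$, and let $\varepsilon_n,\delta_n>0$ tend to zero. The limit*

$$
4\varepsilon_nK_{\rm cs}(\pi;\varepsilon_n,\delta_n)\longrightarrow M_2
$$

*holds for every coupling with $M_2<\infty$ if and only if $\varepsilon_n/\delta_n\to0$.*

For source-conditioned samplers, (2) gives the same limit whenever $\varepsilon_n\log(1/\delta_n)\to0$.

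The construction approximates $U$ by finitely many velocities. Each velocity receives its own lattice of boxes, offset so that the moving lattices never collide. The routes of Theorem 3.1 then correct the small remaining displacement. Appendix D proves sufficiency and Appendix E proves necessity.

## 5. Nonnegative rank and the cost of one coupling

Say that a coupling has *nonnegative rank at most $r$* if it is a mixture of $r$ product measures. Equivalently, some variable with $r$ values makes the endpoints conditionally independent.

**Theorem 5.1 (Energy and rank).** *Fix $\varepsilon>0$.*

*(a) If a coupling on $[0,1)^d\times[0,1)^d$ has nonnegative rank at most $r$, then for $0<\delta\le\frac12$,*

$$
K_{\rm cs}(\pi;\varepsilon,\delta)\le C_\varepsilon\,r^{1/d}\log(\delta^{-d}).
$$

*(b) Let $Y$ be a current-state sampler started in $[0,1]^d$, and let $0<\theta<1$. Then $\mathcal L(Y_0,Y_1)$ is within total variation $\theta$ of a coupling of nonnegative rank at most $r$, where*

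$$
r^{1/d}\log r\le C_{\varepsilon,\theta}\big(d+\mathcal K(Y)\big).
$$

The constants do not depend on $d$. Apart from their approximation errors, the two bounds differ only in the argument of the logarithm. They have the same order when $r$ is a fixed positive power of $\delta^{-d}$, as in the next example.

**Corollary 5.2 (Inpainting).** *Let $X_1$ be uniform on $[0,1)^d$. Let $X_0$ keep its first $d_0\ge1$ coordinates and set the others to zero. At fixed $d,d_0,\varepsilon$, as $\delta\to0$,*

$$
K_{\rm cs}(\pi;\varepsilon,\delta)\asymp\delta^{-d_0/d}\log(1/\delta).
$$

The sampler attaining this order stores the observation in all $d$ coordinates, including the masked ones. Proposition 3.2 is sharp for this example. In general, however, mutual information does not control the cost.

**Corollary 5.3 (One bit can be arbitrarily expensive).** *For every integer $m\ge4$ there is a coupling on $[0,1)^d\times[0,1)^d$ with density at most $2$ and $I(X_0;X_1)\le\log2$, such that:*

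1. *a source-conditioned sampler realizes it exactly with energy at most $C_\varepsilon d$;*
2. *every current-state sampler whose endpoint law is within total variation $1/20$ of it has $d+\mathcal K\ge c_\varepsilon d\,2^{m/2}$.*

Appendices E and F prove these results.

## 6. Learned drifts and Euler steps

The routes of Theorem 3.1 also work with Gaussian noise and a finite grid. Given a discrete interpolant $(\mathcal X_k)$ with regression labels $D_k$ and steps $h_k$, put $b_k(x)=\mathbb E[D_k\mid\mathcal X_k=x]$. For finite Borel estimates $\widehat b_k$, run

$$
Y_0\sim\rho_0,\qquad Y_{k+1}=Y_k+h_k\widehat b_k(Y_k)+\sqrt{2\varepsilon h_k}\,G_k
$$

with independent standard Gaussian $G_k$. Following Han (2026), measure the drift error under the true marginals:

$$
\mathcal E=\sum_kh_k\,\mathbb E\|\widehat b_k(\mathcal X_k)-b_k(\mathcal X_k)\|^2 .
$$

**Theorem 6.1 (Current-state joint-law guarantee).** *Suppose $\|U\|_\infty\le B$ almost surely, $0<\delta^2\le\varepsilon$, and $0<\theta\le\frac12$. Put $\Gamma=d(B^2/\varepsilon+\varepsilon/\delta^2)$. There are a grid with*

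$$
N\le C\theta^{-2}\Gamma^2\log^3(\Gamma/\theta)
$$

*steps and an explicit Gaussian interpolant $\mathcal X_k=c_k(X_0,X_1)+s_kZ_k$, both independent of $\pi$, with the following property. The law of $(Y_0,Y_N)$ is within total variation $\theta+\sqrt{\mathcal E/(8\varepsilon)}$ of a law $\widetilde\pi$ satisfying $\mathcal W_2(\widetilde\pi,\pi)\le\delta\sqrt d$.*

Here $s_k$ is a deterministic diagonal matrix. The labels are explicit functions of $(X_0,X_1,Z_k)$, so training requires no simulation. Under a second moment alone, replace $X_1$ by $X_0$ whenever $\|U\|>B=\sqrt{M_2/\theta}$. This adds at most $\theta$ to the total variation error. The proof is in Appendix G.

## 7. Discussion

Loss of pairing under Markov projection depends on the chosen interpolant. What holds for every current-state sampler is that its state must store the dependence between the endpoints. Theorems 3.1, 4.1 and 5.1 quantify the energy this takes.

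Energy does not measure network size or sample complexity. Our drifts have fine spatial structure, and we do not claim that they are easy to learn. The lower bounds concern continuous time and isotropic additive noise. The step count in Theorem 6.1 is only an upper bound. When $r$ is smaller than every power of $1/\delta$, a logarithmic gap remains in Theorem 5.1.

## References

- Albergo, M., Boffi, N., and Vanden-Eijnden, E. Stochastic interpolants: A unifying framework for flows and diffusions. *JMLR*, 2025.
- Brunick, G. and Shreve, S. Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.* 23, 2013.
- Cuff, P. Distributed channel synthesis. *IEEE Trans. Inform. Theory* 59, 2013.
- De Bortoli, V., Liu, G.-H., Chen, T., Theodorou, E., and Nie, W. Augmented bridge matching. arXiv:2311.06978, 2023.
- Föllmer, H. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.
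- Gyöngy, I. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* 71, 1986.
- Han, Z. Displacement moments and path–terminal separation in Brownian interpolant sampling. arXiv:2610.37413, 2026.
- Karatzas, I. and Shreve, S. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.
- Karlin, S. and McGregor, J. Coincidence probabilities. *Pacific J. Math.* 9, 1959.
- Knight, F. Brownian local times and taboo processes. *Trans. Amer. Math. Soc.* 143, 1969.
- Lehec, J. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.
- Li, Z., Zhu, Y., and Song, Z. When can edit ordering preserve endpoint couplings in graph flow matching? arXiv:2610.38486, 2026.
- Liu, G.-H., Vahdat, A., Huang, D.-A., Theodorou, E., Nie, W., and Anandkumar, A. I²SB: Image-to-image Schrödinger bridge. *ICML*, 2023.
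- Liu, X., Gong, C., and Liu, Q. Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*, 2023.
- Morton, G. *A computer oriented geodetic data base and a new technique in file sequencing*. IBM report, 1966.
- Owen, J., Kolchinsky, A., and Wolpert, D. Number of hidden states needed to physically implement a given conditional distribution. *New J. Phys.* 21, 2019.
- Witsenhausen, H. A counterexample in stochastic optimum control. *SIAM J. Control* 6, 1968.
- Wyner, A. The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21, 1975.
- Zhang, T. Bridge graphical models: Coupling, projection, and current-preserving dynamics for generative modeling. arXiv:2608.19144, 2026.
- Zhou, L., Lou, A., Khanna, S., and Ermon, S. Denoising diffusion bridge models. *ICLR*, 2024.

## A. Notation and standard tools

Write $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$. At mesh $\ell$, cell $x\in\mathbb Z^d$ is $\ell(x+[0,1)^d)$, and $[z]$ denotes the cell containing $z$. The *middle half* of an interval or cell is the concentric closed one with half the side length. We use three established results.

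**(T1) Entropy and energy** (Föllmer, 1985; Lehec, 2013). For any sampler, consider the law of its path on $[s,t]$ given $Y_s$. Its expected relative entropy to driftless motion from $Y_s$ is at most the energy spent on $[s,t]$. Conversely, suppose $D_{\rm KL}(p\|N(z,2\varepsilon\tau I))<\infty$. The mixture of Brownian bridges on $[0,\tau]$ from $z$ to a point of law $p$ has drift $\mathbb E[(Y_\tau-Y_t)/(\tau-t)\mid Y_t]$. Its energy equals that relative entropy.

**(T2) Uniqueness** (Karatzas and Shreve, 1991, Proposition 5.3.10). Let $b$ be Borel. Weak solutions of $dY=b_t(Y)dt+\sqrt{2\varepsilon}\,dW$ with a given initial law and $\int\|b_t(Y_t)\|^2dt<\infty$ almost surely all have the same law. Applying this to conditional laws given the past shows that every current-state sampler is Markov.

**(T3) Mimicking** (Brunick and Shreve, 2013, Corollary 3.7). If $d\mathcal X=D_tdt+\sqrt{2\varepsilon}\,dW$ with $\mathbb E\int\|D_t\|dt<\infty$, then (1) has a jointly Borel version. The equation with this drift has a weak solution with the same one-time marginals as $\mathcal X$.

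By Jensen's inequality, projection does not increase energy. By (T2), the projection of a finite-energy interpolant is unique in law.

For (2), apply (T1) conditionally on $X_0$, with target $X_1+\delta G$ and $G$ standard Gaussian. The pairing error is at most $\delta$. Convexity bounds the energy by

$$
\mathbb E\,D_{\rm KL}\big(N(X_1,\delta^2I)\,\|\,N(X_0,2\varepsilon I)\big)
=\frac{M_2}{4\varepsilon}+\frac d2\left(\frac{\delta^2}{2\varepsilon}-1+\log\frac{2\varepsilon}{\delta^2}\right).
$$

For (3), Minkowski and Cauchy–Schwarz give

$$
\sqrt{M_2}-\sqrt{2d}\,\delta\le\|Y_1-Y_0\|_{L^2}\le\sqrt{4\varepsilon\mathcal K}+\sqrt{2\varepsilon d}.
$$

## B. Diffusions in moving boxes

A *tube* is a family of boxes $\prod_i[c_i(t)-w_i(t),c_i(t)+w_i(t)]$ on a compact time interval. The centers $c_i$ and half-widths $w_i>0$ are Lipschitz. Its *action* is

$$
\mathcal A=\int\sum_i\big(\dot c_i^2+\dot w_i^2+20\varepsilon^2w_i^{-2}\big)\,dt .\tag{7}
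$$

Let $\psi(u)=\frac{15}{16}(1-u^2)^2$ on $(-1,1)$. This density has variance $1/7$ and Fisher information $10$. A process *follows the tube* if its coordinates are $c_i+w_i\xi_i$, where the $\xi_i$ start independently from $\psi$ and solve

$$
d\xi_i=\varepsilon w_i^{-2}(\log\psi)'(\xi_i)\,dt+\sqrt{2\varepsilon}\,w_i^{-1}dW_i .\tag{8}
$$

Each $\xi_i$ is a deterministic time change of a stationary diffusion. It never reaches $\pm1$, because $\int du/\psi$ diverges at both ends. The process has noise $\sqrt{2\varepsilon}\,dW$ and drift

$$
D_i=\dot c_i+\dot w_i\xi_i+\varepsilon w_i^{-1}(\log\psi)'(\xi_i).
$$

The last two terms have mean zero, so $\mathbb E\int\|D\|^2dt\le\mathcal A$.

**Lemma B.1 (Separated labels are conserved).** *Give labels to countably many tubes on a common interval, with finitely many tubes per label. Suppose that for each label $a$ there is $g_a>0$ such that, at every time, the boxes labelled $a$ are at distance at least $g_a$ from all boxes with other labels. Let $Y$ be continuous, and suppose that for each $t$, $Y_t$ almost surely lies in one of the boxes at time $t$. Then almost surely $Y$ stays in boxes of a single label.*

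*Proof.* Let $a$ be the initial label, and let $f(t)$ be the distance from $Y_t$ to the boxes labelled $a$ at time $t$. This function is continuous and starts at zero. Almost surely it takes values in $\{0\}\cup[g_a,\infty)$ on a countable dense set of times, hence at all times. Thus $f\equiv0$. ∎

We enter a tube from the true source as follows. Fix a mesh $\ell$ with $\tau=\ell^2/(2\varepsilon)<1$. Choose, jointly with $(X_0,X_1)$, a tube on $[\tau,1]$ that starts inside the cell $[X_0]$. Conditionally on these choices, use the bridge mixture of (T1) on $[0,\tau]$ to go from $X_0$ to the tube's initial density. Then follow the tube.

**Lemma B.2 (Entry from the source).** *The projection $Y$ of this interpolant satisfies*

$$
\mathcal K(Y)\le\mathbb E\Big[2\ell^2\sum_iw_i(\tau)^{-2}+\frac{\mathcal A}{4\varepsilon}\Big],\tag{9}
$$

*provided the right side is finite. If $([Y_\tau],[Y_1])$ has the law of $([X_0],[X_1])$, then $\operatorname{err}(Y)\le6\ell$.*

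*Proof.* The initial density of the tube is at most $\prod_iw_i(\tau)^{-1}$ and is supported in the cell of $X_0$. Its relative entropy to $N(X_0,\ell^2I)$ is therefore at most

$$
\sum_i\Big(\tfrac32+\log\frac\ell{w_i(\tau)}\Big)\le2\ell^2\sum_iw_i(\tau)^{-2}.
$$

This proves (9).

For $t<\tau$, the tower property gives $b_t(\mathcal X_t)=\mathbb E[(\mathcal X_\tau-\mathcal X_t)/(\tau-t)\mid\mathcal X_t]$. The variance of a Brownian bridge and equality of marginals give

$$
\|b_t(Y_t)\|_{L^2}\le\frac{\ell\sqrt d}\tau+\sqrt{\frac{2\varepsilon d}{\tau-t}} .
$$

Integrating and adding the noise yields $\|Y_\tau-Y_0\|_{L^2}\le4\ell\sqrt d$. Couple $Y$ with $(X_0,X_1)$ so that the two pairs of cells agree. Then $\|Y_0-X_0\|_{L^2}\le5\ell\sqrt d$ and $\|Y_1-X_1\|\le\ell\sqrt d$. Finally, $\sqrt{26}<6$. ∎

## C. Routing all endpoint pairs

### C.1 Moves on binary words

Split the coordinates into blocks of size $q=2$, with one block of size $q=3$ if $d$ is odd. Fix a cube in one block. A binary word of length $n$ names a dyadic subinterval of generation $n$ of a side. A *state* is a $q$-tuple of words. Its box is the product of the middle halves of the named intervals.

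A *move* changes one word. The two endpoints of that side travel at constant speeds, while the other sides rest. We apply each move simultaneously to a family of states whose corresponding words have equal lengths. Two boxes remain disjoint throughout a move if either

- (i) their resting words differ, or
- (ii) their moving words are in the same strict lexicographic order before and after the move.

In case (ii), linear interpolation preserves the strict inequality between the facing endpoints. Both criteria remain valid if a strictly increasing map is applied to each coordinate before interpolating.

We use three moves.

- A *branch* appends to one word a bit that may differ from tube to tube.
- A *copy* inserts, at a prescribed position of one word, the bit at a prescribed position of another word.
- An *uncopy* is the time reversal of a copy.

**Lemma C.1 (Insertion).** *Fix a word $p\in\{1,2\}$, called the port. An arbitrary bit can be inserted at any prescribed position of any word by one branch on word $p$ and at most four copies and uncopies. Boxes of distinct initial states remain disjoint. During a copy or uncopy, any two boxes either coincide throughout or are disjoint throughout.*

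*Proof.* Appending bits preserves strict order, so distinct states satisfy (i) or (ii) during a branch. During a copy, either (i) holds or the same bit is inserted in both moving words. Inserting the same bit at the same position preserves both strict order and equality. Time reversal gives the assertion for an uncopy.

A copy followed by an uncopy transfers a bit from one word to another. Branch on word $p$ and transfer the new bit to its destination. If the destination lies in word $p$, use two transfers through the end of another word. ∎

A *round* inserts one bit into each word, one word after another. It takes eleven time slots, and blocks of size two rest during the last three. All blocks use the same slots. Suppose a round starts from words of length $n$ and leaves their first $n'\le n$ bits in place. Then all lengths stay in $[n,n+2]$, and each move stays within one dyadic interval of generation $n'$.

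### C.2 The universal routes

**Proposition C.2.** *Let $\ell^2\le\varepsilon$. On any time interval of length $T\le1$ there are tubes indexed by $(x,y)\in\mathbb Z^d\times\mathbb Z^d$ with the following properties.*

1. *The tube $(x,y)$ starts in the middle half of cell $x$ and ends in the middle half of cell $y$.*
2. *If $w_i^0$ are its initial half-widths, then*
$$
T\mathcal A+\varepsilon^2\sum_i(w_i^0)^{-2}\le C\big(\ell^2\|x-y\|^2+d\varepsilon^2/\ell^2\big).\tag{10}
$$
3. *Suppose $\mathcal X$ follows the tube of a random pair $(x,y)$, and $Y$ is a continuous process with the same one-time marginals. Then the initial and final cells of $Y$ have the joint law of $(x,y)$.*

*Proof.* We construct tubes in one block and take products. Thus $x,y\in\mathbb Z^q$ until the last step. We describe positions in cell units and multiply them by $\ell$ at the end.

*Classes and lanes.* Put $\lambda=\varepsilon/\ell^2\ge1$ and $m_0=\lceil\log_2\lambda\rceil+1$. Let $k\ge0$ be the least integer with $\|x-y\|_\infty\le2^{m_0+k-1}$, and set $m=m_0+k$. Then

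$$
\lambda2^k\le2^m\le4\max\{\lambda,\|x-y\|_\infty\}.\tag{11}
$$

In each coordinate, at most one multiple of $2^{m-1}$ separates the two cells. Hence, for some $e\in\{0,1\}^q$, both cells lie in one cube of the grid with side $2^m$ and offset $2^{m-1}e$. Choose the first such $e$ and read it as an integer in $\{0,\dots,7\}$. Call $(k,e)$ the *class* of the pair. Its *lane* is

$$
L_{k,e}=\tfrac14+2^{-k-7}[\,33+4e,\;34+4e\,]\subset(\tfrac14,\tfrac34).
$$

This lane is at distance at least $2^{-k-7}$ from every other lane. Let $\Phi_{k,e}$ be the strictly increasing map that compresses each interval $[n,n+1)$ affinely into $n+L_{k,e}$, with slope $2^{-k-7}$.

*Routes.* Inside the common cube, coordinate $i$ of $x$ is an $m$-bit word $x_{i,1}\cdots x_{i,m}$, and likewise for $y$. In the first half of the time interval, round $j$ inserts $y_{i,j}$ immediately after $x_{i,j}$ for every $i$. Each slot of round $j$ lasts $\frac7{22}T8^{-j}$, so the rounds $j\ge1$ fill that half. A tube rests during rounds $j>m$. All classes use this schedule and port $1$.

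The second half is the time reversal of the corresponding procedure started from $y$, with $x_{i,j}$ inserted immediately before $y_{i,j}$. The two halves meet at the fully interleaved state.

All words have length at least $m$. Thus every box at the start or end of a slot lies inside a unit cell. Apply $\Phi_{k,e}$ to these boxes coordinatewise, and interpolate linearly within each slot. This defines the tube and proves property 1.

*Cost.* Round $j\le m$ starts from words of length $m+j-1$ and leaves their first $2j-2$ bits in place. Each move therefore stays in a dyadic interval of length $2^{m-2j+2}$. The map $\Phi_{k,e}$ does not increase its length, since that interval is either a union of unit cells or contained in one.

After scaling by $\ell$, every half-width in round $j$ is at least $\ell2^{-k-j-10}$, also when $j>m$. Using $\varepsilon2^k/\ell\le\ell2^m$, we find that every slot of round $j$ satisfies

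$$
(\text{duration})\cdot\sup_t\sum_{i\le q}\big(\dot c_i^2+\dot w_i^2+20\varepsilon^2w_i^{-2}\big)
\le\frac{C\ell^24^m}T\big(16^{-j}8^j+4^j8^{-j}\big)
=\frac{2C\ell^24^m}{T}\,2^{-j}.\tag{12}
$$

The initial half-widths equal $\ell2^{-k-9}$, so $\varepsilon^2(w_i^0)^{-2}\le C\ell^24^m$. Sum over slots and blocks and apply (11). This gives (10).

*Separation.* In the first half, label a tube by its class and by $x$. Each label belongs to finitely many tubes. There are three cases for two tubes with different labels.

- Their classes differ. At every time, some coordinate is resting for all tubes in the block. In that coordinate the boxes lie in different lanes. The gap is at least $\ell2^{-k-7}$, where $k$ may be taken from either class.
- Their classes agree and their cubes differ. Each box stays at distance at least $\ell/4$ from the boundary of its own cube.
- Their classes and cubes agree. Their initial states differ, so Lemma C.1 keeps the boxes disjoint. Only finitely many tubes share this class and cube, so compactness gives a positive gap.

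Lemma B.1 therefore applies to the first half. It applies in the same way to the second half, with $y$ in place of $x$.

Apply these conclusions in every block. They give one function $F$ of the position at the middle time $t_*$ such that $F(Y_{t_*})$ is the pair of initial and final cells of $Y$, and $F(\mathcal X_{t_*})=(x,y)$. Since $Y_{t_*}$ and $\mathcal X_{t_*}$ have the same law, property 3 follows. ∎

## D. Proofs of the displacement upper bounds

### D.1 The universal interpolant

Take $\ell=\delta/6$, so that $\tau=\ell^2/(2\varepsilon)\le1/72$. Use the tube $([X_0],[X_1])$ of Proposition C.2 on $[\tau,1]$, entered as in Lemma B.2. This rule does not depend on $\pi$. Property 3 and Lemma B.2 give $\operatorname{err}(Y)\le\delta$.

We have $\ell^2\|[X_0]-[X_1]\|^2\le2\|U\|^2+2d\ell^2$ and $\ell^2\le\varepsilon$. Thus (9) and (10) give (4). Since $d\le d\varepsilon/\delta^2$, they also give the upper bound in (5). ∎

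### D.2 Sufficiency in Theorem 4.1

Suppress $n$ and suppose $\varepsilon/\delta\to0$. Inequality (3) gives $\liminf4\varepsilon K_{\rm cs}\ge M_2$. For the upper bound, replace $\delta$ by $\min\{\delta,\varepsilon^{3/4}\}$. Then also $\delta^2/\varepsilon\to0$.

Fix $0<\eta<1/8$. Choose $\kappa>0$ and a function $v$ of $U$, with values in a finite set $V\subset\mathbb Z^d$, such that $\|U-\kappa v\|_{L^2}\le\eta$.

For distinct $v,v'\in V$, the set $\mathbb R(v-v')+\mathbb Z^d$ is closed. It has measure zero because $d\ge2$. The conditions

$$
o_v-o_{v'}\notin\mathbb R(v-v')+\mathbb Z^d\qquad(v\ne v')\tag{13}
$$

therefore hold on a nonempty open set of offsets $o_v\in(0,1)^d$. For a sufficiently large integer $L$, we can choose such offsets at centers of cells of side $1/L$. These choices do not depend on $n$.

For large $n$, choose $\ell\in[\delta/12,\delta/6]$ with $\kappa/\ell$ an integer. Put $\tau=\ell^2/(2\varepsilon)\to0$ and $x=[X_0]$. The tube on $[\tau,1]$ has three parts.

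1. During time $1-\tau-2\eta$, move a box of half-width $g\ell$ at constant speed from center $\ell(x+o_v)$ to center $\ell(x+o_v)+\kappa v$. By (13), there is a fixed $0<g\le1/(4L)$ for which boxes with different $(x,v)$ are uniformly separated. The box ends in the middle half of a cell $x'$ of mesh $\ell/L$. This cell determines $(x,v)$.
2. During time $\eta$, deform the box linearly into the initial box of part 3. It remains in the middle half of cell $x'$.
3. During time $\eta$, use Proposition C.2 at mesh $\ell/L$, from $x'$ to the fine cell $y'$ containing $X_1$.

Lemma B.1 conserves $(x,v)$ in part 1. Applied to the static middle halves of fine cells, it conserves $x'$ in part 2. Proposition C.2 gives the correct law of $(x',y')$ in part 3. Hence $([Y_\tau],[Y_1])$ has the law of $([X_0],[X_1])$, and $\operatorname{err}(Y)\le\delta$.

Now multiply (9) by $4\varepsilon$. The entry term is $8\varepsilon d/g^2\to0$. Since $\varepsilon/\ell\to0$, the expected action of part 1 tends to $\kappa^2\mathbb E\|v\|^2/(1-2\eta)$.

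Next, $(\ell/L)\|x'-y'\|\le\|U-\kappa v\|+2\ell\sqrt d$. Thus the expected right side of (10), at mesh $\ell/L$, is at most $C\eta^2+o(1)$. Part 3 therefore contributes at most $C\eta+o(1)$. In part 2, the velocity terms tend to zero and each width lies between its two end values. It too contributes at most $C\eta+o(1)$. Consequently

$$
\limsup4\varepsilon K_{\rm cs}\le\frac{(\sqrt{M_2}+\eta)^2}{1-2\eta}+C\eta .
$$

Let $\eta\downarrow0$. ∎

## E. Lower bounds for current-state samplers

**Lemma E.1 (An interval of low resolution).** *Let $Y$ be a sampler with $\mathbb E\|Y_0\|^2\le d\sigma^2$, and let $n\ge1$ be an integer with $\mathcal K/n\le d$. There are a number $R>0$ and an interval $[s,t]$, $s<t$, of energy at most $\mathcal K/n$ such that*

$$
\sup_{s\le u\le t}\mathbb E\|Y_u\|^2\le16d\varepsilon(t-s)(R+1)^2,
\qquad
n\ge\frac R2\log\Big(1+\frac{32\varepsilon R}{\sigma^2}\Big).\tag{14}
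$$

*Proof.* Choose $0=t_0<\dots<t_n=1$ so that every interval has energy $\mathcal K/n$. Put

$$
a_j=4\sqrt{\varepsilon(t_j-t_{j-1})},\qquad\sigma_0=\sigma,\qquad\sigma_j=\sigma_{j-1}+a_j .
$$

For $u$ in interval $j$, Cauchy–Schwarz gives

$$
\|Y_u-Y_{t_{j-1}}\|_{L^2}\le(2+\sqrt2)\sqrt{\varepsilon d(t_j-t_{j-1})}\le a_j\sqrt d .
$$

Hence $\|Y_u\|_{L^2}\le\sigma_j\sqrt d$ there. Let $R=\min_j\sigma_{j-1}/a_j$, and choose an interval attaining this minimum. On it $\sigma_j=(R+1)a_j$, which is the first assertion.

For every $j$ we have $a_j\le\sigma_{j-1}/R$. Thus $\sigma_n\le\sigma e^{n/R}$, and

$$
16\varepsilon=\sum_ja_j^2\le\frac1R\sum_ja_j\sigma_{j-1}
\le\frac{\sigma_n^2-\sigma^2}{2R}\le\frac{\sigma^2(e^{2n/R}-1)}{2R}.
$$

Rearranging gives the second assertion. ∎

### E.1 Proof of Proposition 3.2

Apply Lemma E.1 with $n=\lfloor\mathcal K/d\rfloor+1$, and call its number $R_*$. Put $v=2\varepsilon(t-s)$ and $v_*=8v(R_*+1)^2$. The Markov property, (T1), and a change of Gaussian reference give

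$$
\begin{aligned}
I(Y_0;Y_1)\le I(Y_s;Y_t)
&\le\mathbb E\,D_{\rm KL}\big(\mathcal L(Y_t\mid Y_s)\,\|\,N(0,v_*I)\big)\\
&\le\mathbb E\,D_{\rm KL}\big(\mathcal L(Y_t\mid Y_s)\,\|\,N(Y_s,vI)\big)
+\frac d2\log\frac{v_*}v+\frac{\mathbb E\|Y_t\|^2}{2v_*}\\
&\le\frac{3d}2+d\log\big(\sqrt8\,(R_*+1)\big).
\end{aligned}
$$

Since $e^{3/2}\sqrt8<13$, the number $R$ in the proposition is at most $R_*$. The second bound in (14) is increasing in $R$, and $n\le1+\mathcal K/d$. This proves (6). ∎

### E.2 The lower bound in (5) and necessity in Theorem 4.1

Let $X_0\sim N(0,\sigma^2I)$ and $X_1=X_0+u$ for a fixed vector $u$. If $\operatorname{err}(Y)\le\delta$, then $\mathbb E\|Y_1-Y_0-u\|^2\le2d\delta^2$. Gaussian maximality of entropy gives

$$
I(Y_0;Y_1)\ge d\log\frac\sigma{\sqrt2\,\delta}.
$$

For $\sigma\ge250\delta$, the number $R$ in Proposition 3.2 is therefore at least $\sigma/(20\delta)$. Hence

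$$
d+K_{\rm cs}\ge\frac{d\sigma}{40\delta}\log\Big(1+\frac\varepsilon{\sigma\delta}\Big).\tag{15}
$$

Take $\|u\|^2=M$. As $\sigma\to\infty$, the right side tends to $d\varepsilon/(40\delta^2)$. When $\delta^2\le\varepsilon$, (3) also gives $M/\varepsilon\le16(d+K_{\rm cs})$. Together these prove the lower bound in (5).

Now take $\sigma=1$ and $u=0$. If $\limsup\varepsilon_n/\delta_n>0$, then (15) gives $\limsup\varepsilon_nK_{\rm cs}>0$, although $M_2=0$. This completes the proof of Theorem 4.1. ∎

### E.3 Proof of Theorem 5.1(b)

Put $\alpha=\theta/4$. Apply Lemma E.1 with $\sigma=1$ and $n=\lfloor\mathcal K/(\alpha d)\rfloor+1$. The resulting interval has energy at most $\alpha d$. Set

$$
A=(Y_s,Y_t),\qquad Z=Y_{(s+t)/2},\qquad v=\varepsilon(t-s).
$$

Let $g(\cdot\mid A)$ be the density of $N((Y_s+Y_t)/2,(v/2)I)$, the midpoint law of a Brownian bridge. By (T1) and the chain rule, $Z$ has a conditional density $p(\cdot\mid A)$. Moreover, $J=\log(p(Z\mid A)/g(Z\mid A))$ has mean at most $\alpha d$. Let $\rho$ be the density of $Z$.

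We exclude three events, each of probability at most $\alpha$.

- The variable $J-1+e^{-J}$ is nonnegative and has mean at most $\alpha d$. Thus $\mathbb P(J>d+1)\le\alpha$. Outside this event, $p(Z\mid A)\le(C/v)^{d/2}$.
- By (14), $Z$ lies outside the centered ball of radius $4(R+1)\sqrt{dv/\alpha}$ with probability at most $\alpha$. The volume $\mathsf V$ of this ball is at most $(C(R+1)^2v/\alpha)^{d/2}$.
- The probability that $Z$ lies in the ball and $\rho(Z)<\alpha/\mathsf V$ is at most $\alpha$.

Put $f(a,z)=p(z\mid a)/\rho(z)$. We have shown that

$$
\mathbb P\big(f(A,Z)>\Lambda\big)\le3\alpha,\qquad\Lambda=\big(C_\theta(R+1)\big)^d .
$$

The function $f(\cdot,z)$ is the density of $\mathcal L(A\mid Z=z)$ with respect to $\mathcal L(A)$. Draw $z_1,\dots,z_r$ independently from $\rho$ and independently of $A$, with $r=\lceil\Lambda/\alpha^2\rceil$. Split $f$ according to whether $f\le\Lambda$. Bound the first part by its variance and the second by twice its mean. This gives

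$$
\mathbb E\Big|\frac1r\sum_{i=1}^rf(A,z_i)-1\Big|\le\sqrt{\Lambda/r}+6\alpha\le7\alpha .
$$

Thus, for a set of samples of positive probability, $r^{-1}\sum_i\mathcal L(A\mid Z=z_i)$ is within total variation $\theta$ of $\mathcal L(A)$.

Apply the conditional kernel from $A$ to $(Y_0,Y_1)$. By the Markov property, it sends $\mathcal L(A\mid Z=z)$ to $\mathcal L(Y_0,Y_1\mid Z=z)$. For almost every $z$, the latter is a product measure. Data processing gives the required mixture.

Finally, $r^{1/d}\le C_\theta(R+1)$, while (14) gives $R\log(1+32\varepsilon R)\le C_\theta(1+\mathcal K/d)$. Hence $r^{1/d}\log r^{1/d}\le C_{\varepsilon,\theta}(1+\mathcal K/d)$. ∎

## F. The rank upper bound and the two examples

### F.1 Proof of Theorem 5.1(a)

Let $m$ be the least integer with $\ell=2^{-m}\le\min\{\delta,\sqrt\varepsilon\}/6$. Then $m\le C_\varepsilon\log(1/\delta)$ and $\tau=\ell^2/(2\varepsilon)\le1/72$. Regard $x=[X_0]$ and $y=[X_1]$ as tuples of $m$-bit words in the unit cube.

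Put $k=\min\{m,1+\lfloor\log_2r^{1/d}\rfloor\}$, so that $2^k\le2r^{1/d}$. There is a tuple $z$ of $d$ words of length $k$ such that $x$ and $y$ are independent given $z$. If $k<m$, let $z$ encode the mixture component. If $k=m$, take $z=x$.

*The tubes.* Enter the box of state $x$ as in Lemma B.2. Then perform three phases.

1. **Encoding, with port 1.** Append the bits of $z$ in $k$ rounds. Each slot of the $j$th round lasts $4^{-m-j}/100$. Next remove the bits of $x$ in the order $j=m,\dots,1$, using time-reversed rounds. Each slot used to remove bit $j$ lasts $2^{-k}4^{-j}/100$. This phase ends at a time $t_1<1/4$, in state $z$.
2. **Holding.** Until the time $t_2>3/4$ at which decoding begins, dilate all boxes about the origin by the factor
$$
S(t)=\big(1+2^k\min\{t-t_1,\;t_2-t\}\big)^{1/2}.
$$
3. **Decoding, with port 2.** Run the encoding of $(y,z)$ backwards, ending at time $1$ in state $y$.

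*Cost.* While bit $j$ of $z$ is appended, distances and widths are of order $2^{-m-j}$. The round has action at most $C_\varepsilon d$. While bit $j$ of $x$ is removed, distances are at most $2^{1-j}$ and half-widths are at least $2^{-j-k-3}$. That round has action at most $C_\varepsilon d2^k$.

Since $|\dot S|=2^k/(2S)$, holding has action at most

$$
C_\varepsilon d\,4^k\int_{t_1}^{t_2}S^{-2}dt\le C_\varepsilon d\,2^kk .
$$

By (9), the projection has energy at most $C_\varepsilon d2^km$. This is the asserted bound.

*The two adjacent pairings.* Let $\bar x,\bar z,\bar y$ be the states of the projection at times $\tau,t_1,1$. By Lemma C.1, tubes with different $x$ are disjoint while $z$ is appended. Tubes with different $z$ are disjoint while $x$ is removed and during holding. At the time between appending and removal, the position determines both labels. There are finitely many tubes, so Lemma B.1 shows that $(\bar x,\bar z)$ has the law of $(x,z)$. The same argument shows that $(\bar z,\bar y)$ has the law of $(z,y)$.

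*Conditional independence.* It remains to prove that $\bar x$ and $\bar y$ are independent given $\bar z$. This is the reason for using two ports. The widths here are deterministic. Under the interpolant, at each time the variables $\xi_i$ are independent of one another and of the tube.

During a copy, an uncopy, or holding, any two boxes coincide or are disjoint. The regression drift is then the drift of the occupied tube.

During a branch or its reversal, all coordinates other than the ports rest. Their words $\omega$ can be read from the position. Given $\omega$, these coordinates are independent of the port coordinates and their drifts. Thus each resting coordinate has its own confining drift. The regression drift of the ports depends only on $\omega$ and the port coordinates.

We may therefore build a solution move by move. In a branch or its reversal, run the projection of the port coordinates conditional on $\omega$, and run (8) independently in the other coordinates. At all other times after $\tau$, run (8) independently in every coordinate. By induction, this process has the interpolant's marginals and its regression drift. By (T2), it is the projection.

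Let $\zeta$ collect the variables $\xi_i$ in the second coordinate of each block. On $[\tau,t_2]$, the process $\zeta$ is independent of the entire sequence of words. Hence $\zeta_{t_2}$ is independent of $(\bar x,\bar z)$. After $t_2$, the words and $\zeta$ evolve by transition kernels that depend only on themselves. Hence $\bar y$ is independent of $\bar x$ given $(\bar z,\zeta_{t_2})$. Together these facts give independence given $\bar z$.

It follows that $(\bar x,\bar y)$ has the law of $(x,y)$. Lemma B.2 gives $\operatorname{err}\le\delta$. ∎

### F.2 Proof of Corollary 5.2

Divide the observed cube into $n^{d_0}$ cells, where $n=\lceil2/\delta\rceil$. Given its cell, resample $X_0$ independently of $X_1$. The new coupling has the same source law and nonnegative rank at most $n^{d_0}$. Its Wasserstein distance from $\pi$ is at most $\delta\sqrt d/2$. Theorem 5.1(a), at accuracy $\delta/2$, gives the upper bound.

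If $\operatorname{err}(Y)\le\delta$, the first $d_0$ coordinates of $Y_1$ estimate those of $Y_0$ with mean squared error at most $2d\delta^2$. These coordinates of $Y_0$ are uniform. Gaussian maximality of entropy therefore gives $I(Y_0;Y_1)\ge d_0\log(c_d/\delta)$. Proposition 3.2 with $\sigma=1$ gives the lower bound. ∎

### F.3 Proof of Corollary 5.3

Identify the $n=2^{md}$ cells of side $2^{-m}$ with $\mathbb F_2^{md}$. Put $H_{xy}=(-1)^{x\cdot y}$, and extend $H$ by zero outside the cubes. The Hadamard matrix $H$ has operator norm $\sqrt n$.

Give $\pi$ the density $(1+H_{xy})/(1+1/n)$. Then $\int H\,d\pi=1$, and each marginal gives mass at most $2/n$ to each cell. The conditional density of $X_1$ given $X_0$ is at most $2$. This bounds the mutual information by $\log2$. With (T1), it also proves the first assertion.

For the second, apply Theorem 5.1(b) with $\theta=1/20$. We obtain a mixture $\pi'=\sum_{i\le r}p_i\,\mu_i\otimes\nu_i$ within total variation $1/10$ of $\pi$. In particular, $\int H\,d\pi'\ge4/5$.

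Let $G_0$ and $G_1$ be the unions of the cells to which the respective marginals of $\pi'$ give mass at most $4/n$. The corresponding marginal of $\pi$ gives each complement at most half as much mass as $\pi'$ does. Each complement therefore has $\pi'$-probability at most $1/5$. Hence

$$
\int_{G_0\times G_1}H\,d\pi'\ge\tfrac25 .
$$

The vector of cell probabilities of $\mu_i$ on $G_0$ has squared Euclidean norm at most $4/(np_i)$. The same holds for $\nu_i$ on $G_1$. Thus each component contributes at most $4/\sqrt n$ to the integral, and $r\ge\sqrt n/10$. For $m\ge4$ and $d\ge2$, this gives $r^{1/d}\log r\ge cd\,2^{m/2}$. ∎

## G. Proof of the Euler guarantee

*The grid.* Take $\ell=\delta/6$ and use the tubes of Proposition C.2. Raise $m_0$ to the least integer with $2^{m_0-1}\ge\max\{\lambda,B/\ell+1\}$. Every pair now has $m=m_0$, and the half-widths are deterministic. The separation argument and (12) are unchanged. Moreover,

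$$
m\le C\log\Gamma,\qquad d\ell^24^m\le C\varepsilon\Gamma .
$$

For a number $L\ge1$ chosen below, put $s_i=w_i/L$. Define $\tau$ by $2\varepsilon\tau=(2^{-9}\ell/L)^2$, and run the tubes on $[\tau,1]$. On $[0,\tau]$, put $s_i=\sqrt{2\varepsilon t}$ and move $c$ linearly from $X_0$ to the initial center.

Cut $[0,1]$ into $O(\log\Gamma)$ pieces: the entry interval, the slots of rounds $j\le m$, and the two halves of the central rest. Assign level $j$ to a slot of round $j$, level $0$ to the entry, and level $m$ to the rest. Divide each piece into $n$ equal steps.

*The interpolant.* Let $k$ now index grid times. Define coordinatewise

$$
\begin{gathered}
\mathcal X_k=c_k+s_kZ_k,\qquad
h_kD_k=c_{k+1}-c_k+\Big(\sqrt{s_{k+1}^2-2\varepsilon h_k}-s_k\Big)Z_k,\\
\mathcal X_{k+1}=\mathcal X_k+h_kD_k+\sqrt{2\varepsilon h_k}\,G_k .
\end{gathered}
$$

By (12), the square roots are real when $n\ge CL^2\Gamma$. Start with a standard Gaussian $Z_0$ independent of the endpoints. Every $Z_k$ then has these two properties.

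During entry, $D_k=\dot c$. Afterwards, each coordinate of $D_k$ is bounded in absolute value by $|\dot c|+(|\dot s|+2\varepsilon/s_{k+1})|Z_k|$. Minkowski's inequality and (12) therefore give, on a piece of level $j$,

$$
h_k\big(\mathbb E\|D_k\|^4\big)^{1/2}\le C2^{-j}\varepsilon L^2\Gamma/n .\tag{16}
$$

For the entry piece, this follows directly from $\tau\|\dot c\|^2\le d\ell^2/\tau\le Cd\varepsilon L^2$.

*Comparison with Euler.* Let $P^\star$ be the Markov chain with initial law $\rho_0$ and kernels $\mathcal L(\mathcal X_{k+1}\mid\mathcal X_k)$. It has the same adjacent-pair laws as $\mathcal X$.

We use Lemmas B.1 and C.4 of Han (2026). Let $V\in L^4$, let $A$ be a conditioning variable, and let $G$ be an independent standard Gaussian. For every Borel $a$ and $q>0$, those lemmas give

$$
\mathbb E\,D_{\rm KL}\big(\mathcal L(V+\sqrt q\,G\mid A)\,\|\,N(a(A),qI)\big)
\le\frac{\mathbb E\|V\|^4}{4q^2}+\frac{\mathbb E\|\mathbb E[V\mid A]-a(A)\|^2}{2q}.
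$$

Apply this with $V=h_kD_k$, $A=\mathcal X_k$, $a=h_k\widehat b_k$, and $q=2\varepsilon h_k$. If $Q$ is the Euler path law, the chain rule and (16) yield

$$
D_{\rm KL}(P^\star\|Q)\le\frac{\mathcal E}{4\varepsilon}+\frac{CL^4\Gamma^2}n .
$$

Choose $n=\lceil C'L^4\Gamma^2/\theta^2\rceil$ with $C'$ sufficiently large. Pinsker's inequality then bounds the total variation by $\sqrt{\mathcal E/(8\varepsilon)}+\theta/2$.

*The pairing of the comparison chain.* After entry, $\mathcal X_k$ lies outside its own box with probability at most $\gamma=2de^{-L^2/2}$. Use equality of adjacent-pair laws and a union bound. With probability at least $1-2N\gamma$, the chain $P^\star$ conserves its first labels until the middle time and its second labels afterwards. At the middle time, the labels have the correct law up to total variation $\gamma$.

Thus the cells of the chain at times $\tau$ and $1$ have a law within $3N\gamma$ of the law of $([X_0],[X_1])$. Take $L^2=C''\log(\Gamma/\theta)$ with $C''$ sufficiently large. Since $d\le\Gamma$ and $N\le Cn\log\Gamma$, we obtain $3N\gamma\le\theta/2$ and the stated bound on $N$.

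During entry, realize each step of $P^\star$ by drawing $D_k$ from its conditional law and adding fresh noise. Since $\|D_k\|\le\ell\sqrt d/\tau$, the total entry displacement has $L^2$ norm at most $2\ell\sqrt d$.

Couple the chain with $(X_0,X_1)$ so that the two pairs of cells agree with probability at least $1-\theta/2$. On this event take the endpoints of the chain, and otherwise take $(X_0,X_1)$. Call the resulting law $\widetilde\pi$. It satisfies

$$
\mathcal W_2(\widetilde\pi,\pi)\le\sqrt{10}\,\ell\sqrt d\le\delta\sqrt d ,
$$

and it is within total variation $\theta/2$ of the endpoint law of $P^\star$. The triangle inequality completes the proof of Theorem 6.1. ∎
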